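# How Long Must the Block Be? Sharp Thresholds for Block-wise Latent Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Ada-Diffuser (Feng et al., 2026) infers a hidden, evolving context from short blocks of a trajectory, on the ground that four consecutive frames identify its posterior. We ask how large the block length $W$ must be for its Stage 1 objective, a block-wise ELBO with KL weight $\beta$, to find the context. We take finite frames, log-loss and unlimited data, and allow every encoder, prior, decoder and code space.

For $\beta\le1$ we compute the optimum exactly. Copying the block attains it, and in finite positive models with a four-frame rank condition the identified posterior never does.

For fixed $\beta>1$ we determine the required block length in a two-context model that satisfies the identification assumptions, with signal $\varepsilon\to0$ and redraw rate $\delta$. If $\delta\ll\varepsilon^2/\ln(1/\varepsilon)$, near-optimal codes pass from vanishing information about the context to full recovery at
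$$W=(2+o(1))\,\varepsilon^{-2}\ln\ln(1/\varepsilon).$$
If $\varepsilon^2/\ln(1/\varepsilon)\ll\delta\ll\varepsilon^2$, the threshold has order $\varepsilon^{-2}\ln(1/\varepsilon)$, which exceeds the lifetime of a context. In both cases Bayesian inference needs only $W\gg\varepsilon^{-2}$. If the encoder may also read its previous code, four frames suffice whenever $\delta\ll\varepsilon^4$.

## 1 Introduction

An agent often acts under conditions that it cannot observe, such as wind, friction or a changing goal. Generative planners can adapt by conditioning on a latent code inferred from recent observations. For this to be cheap, the code should be computed from few frames.

Feng et al. (2026) support such a design with an identification theorem. Under rank and spectral assumptions, the law of four frames determines the posterior of the context up to an invertible map. Their method, Ada-Diffuser, then trains an encoder on short blocks with an evidence lower bound (ELBO) and a Markov prior. Identification, however, is a property of the data law, and it does not say which code the training objective prefers. *How long must a block be before that objective prefers the context?*

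The answer depends on the KL weight $\beta$. For $\beta\le1$, storing the block is optimal. For $\beta>1$ the objective discards noise, but a second cost appears. The encoder has no private memory, so the times at which its code changes are essentially functions of the frames, and the prior pays for those times. This cost can exceed everything that the context contributes to reconstruction, even when the block reveals the context almost perfectly.

**Contributions:** (1) For $\beta\le1$ we find the exact optimal loss for every stationary finite-valued process, and give conditions under which the identified posterior is suboptimal at every block length (Theorem 1). (2) For $\beta>1$ we bound the correlation between code and context in every finite latent contextual MDP (Theorem 2). (3) In a two-context model we prove matching upper and lower bounds on the block length, including a threshold with sharp constant 2 (Theorem 3). (4) In the same model, for sufficiently slow contexts, one extra encoder input makes four frames enough (Proposition 4).

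## 2 Background and Related Work

*I. Identification.* The four-frame argument comes from Hu and Shum (2012). Balsells-Rodas et al. (2026) study identification in switching models with several lags. These results concern what the data law determines. Ours concern the minimizers of a training objective.

*II. Variational inference for sequences.* The closest earlier work is that of Wang and Titterington (2004), who show that mean-field estimation can be inconsistent in state space models, and of Turner and Sahani (2011), who analyze its bias. Bayer et al. (2021) study encoders that see too little of the sequence. Allahverdyan and Galstyan (2011) compare Viterbi training with maximum likelihood, and Lucas et al. (2019) analyze collapse in linear autoencoders. Our lower bounds hold for arbitrary code spaces and networks. We know of no earlier sharp block-length threshold for this objective.

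*III. Borrowed ideas.* Lemma 1(b) is a sequential form of the rate–distortion inequality of Alemi et al. (2018), who also describe the copying solution. We use an elementary case of the periodicity theorem of Fine and Wilf (1965), and marker words as in Keane and Smorodinsky (1979). Slow random updates of a memory appear in Hellman and Cover (1970). The scale $\varepsilon^{-2}\ln\ln(1/\varepsilon)$ also occurs in sequential testing (Farrell, 1964), where it is the price of not knowing $\varepsilon$. Here $\varepsilon$ may be known.

## 3 Block-wise Latent Inference in POMDP

### 3.1 Latent Contextual MDP and the Stage 1 Objective

A *finite latent contextual MDP* is a stationary Markov chain $(x_t,c_t)_{t\in\mathbb Z}$ on a finite set $\mathcal X\times\mathcal C$, with kernel
$$Q(c_t\mid c_{t-1})\,p(x_t\mid x_{t-1},c_t).$$
The frame $x_t$ is observed. It may be a state, or a state–action pair under a fixed policy. The context $c_t$ is hidden and has law $\pi$. We write $x$ and $c$ for the whole sequences and measure information in nats.

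For $W\ge4$, the *block* at time $t$ is $b_t=x_{t-W+2:t+1}$. As in Ada-Diffuser, it contains one future frame. A *solution* consists of a standard Borel code space $\mathcal Z$, an encoder $q(\cdot\mid b_t)$, a prior $p_{\rm pr}(\cdot\mid z_{t-1})$ and a decoder $p_{\rm dec}(x_t\mid x_{t-1},z_t)$. Given $(x,c)$, the codes $z_t\sim q(\cdot\mid b_t)$ are drawn independently. The Stage 1 objective is $\mathcal L_\beta=D+\beta R$, where
$$D=\mathbb E[-\ln p_{\rm dec}(x_t\mid x_{t-1},z_t)],\qquad R=\mathbb E\,\mathrm{KL}\big(q(\cdot\mid b_t)\,\|\,p_{\rm pr}(\cdot\mid z_{t-1})\big).$$
This is the loss in Section 4.2 of Feng et al. (2026), with a KL weight as in their appendix and with the previous code sampled from the encoder.

### 3.2 Small Weights Favor Copying

**Theorem 1 (Exact Optimum).** *Let $x$ be a stationary finite-valued process and let $0<\beta\le1$.*

1. *The minimum of $\mathcal L_\beta$ is $\beta H(x_{t+2}\mid b_t)$. The code $z_t=b_t$ attains it.*
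2. *In every minimizer with finite $\mathcal Z$, the prediction $p(x_{t+2}\mid b_t)$ is almost surely a function of $(z_t,x_t,x_{t+1})$.*
3. *Suppose $x$ comes from a finite latent contextual MDP with positive kernels. Suppose also that the matrix $p(x_{t-2},x_{t-1},x_t,x_{t+1})$ has rank at least two for some fixed middle pair. Then for no $W$ does a minimizer use the encoder $p(c_t\mid b_t)$ or a relabeling of it.*

The proof is in App. B.2. The four-frame identification argument inverts the matrix in part 3. The condition that makes the posterior identifiable therefore also excludes it as a minimizer.

### 3.3 Large Weights Charge for Switching Times

Let $h_*=H(x_t\mid x_{t-1},c_t)$, and define the *excess loss* $\mathcal E=\mathcal L_\beta-h_*$. A constant code achieves $\mathcal E=I(x_t;c_t\mid x_{t-1})$. Put
$$\nu=P(c_t\ne c_{t-1}),\qquad \tau(N)=\max_{c_0}\mathrm{TV}\big(Q^N(\cdot\mid c_0),\pi\big),\qquad J=I(z_t;b_t).$$

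**Theorem 2 (Limit on the Context in a Code).** *Take any finite latent contextual MDP, any $\beta>1$ and any solution. Then*
$$R\le\frac{\mathcal E}{\beta-1},\qquad J\le\min\big\{\ln|\mathcal Z|,\ WR+\ln(|\mathcal X||\mathcal C|)\big\}.$$
*For all measurable $f,g$ with values in $[0,1]$ and all integers $G\ge2$ and $N\ge G^4$,*
$$\big|\mathrm{Cov}\big(f(z_t),g(c_t)\big)\big|\le\frac{J+7NR+5}{\ln G}+\tau(N)+G^4\nu .$$

The proof is in App. B.3. To read the bound, fix the alphabets and $\beta$, take $G\approx\nu^{-1/8}$, and take $N\ge G^4$ beyond the mixing time of the context. A code can then follow a slow context only if $(W+N)\mathcal E$ is at least of order $\ln(1/\nu)$.

## 4 The Minimal Block Length

### 4.1 A Two-Wind Model

Let $x_t,c_t\in\{-1,1\}$ and $0<\varepsilon,\delta<1$. At each step the context is kept with probability $1-\delta$. Otherwise it is redrawn from $\pi$, where $\pi(1)=2/3$. The frames follow
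$$p(x_t\mid x_{t-1},c_t)=\tfrac12(1+\varepsilon c_tx_{t-1}x_t).$$
Given $c$, each frame is uniform, and the *increment* $y_t=x_{t-1}x_t$ has mean $\varepsilon c_t$ and is independent of $x_{\le t-1}$. A constant code achieves $\mathcal E\le\ln2-h_*\le\varepsilon^2$.

> **Assumption justification.** This model satisfies Assumptions 1–3 of Feng et al., with the middle frames held fixed as in their proof. The Markov assumption holds by construction. Put $\lambda=1-\delta$. Their three operators are $2\times2$ matrices. They are invertible because
> $$\mathbb E[x_{t-2}x_{t+1}]=\varepsilon^3\big(\tfrac13\lambda^2+\tfrac23\lambda\delta+\tfrac1{27}\delta^2\big)>0,$$
> $$\mathbb E[y_{t+1}\mid c_t]=\varepsilon\big(\lambda c_t+\tfrac13\delta\big),\qquad \mathrm{Cov}(y_{t-1},y_t)=\tfrac89\lambda\varepsilon^2>0 .$$
> The four-frame matrix factors through $c_t$ into invertible matrices, so Theorem 1 applies. The spectral ratio is $k=\big((1+\varepsilon c_ty_t)/(1-\varepsilon c_ty_t)\big)^2$, which separates the two contexts.

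### 4.2 Sharp Thresholds

Let $\varepsilon\to0$, with $\delta$, $W$ and the solution depending on $\varepsilon$. Define
$$\ell=\ln(1/\varepsilon),\qquad w=W\varepsilon^2,\qquad \Lambda=\varepsilon^2/\delta .$$
Thus $w$ measures the evidence in a block, and $\Lambda$ the evidence in the lifetime of a context. If both tend to infinity, the block determines $c_t$ with vanishing error. Indeed, by Chebyshev's inequality it suffices to take the majority of the last $n$ increments, where $\varepsilon^{-2}\ll n\ll\min(W,1/\delta)$.

**Definition.** A sequence of solutions

- is *competitive* if $\mathcal E=O(\varepsilon^2)$;
- is *near-optimal* if its loss is within $o(\varepsilon^2)$ of the infimum over all solutions with block length $W$;
- *loses the context* if the laws of $z_t$ given $c_t=1$ and given $c_t=-1$ have total variation distance $o(1)$;
- *recovers the context* if some function of $z_t$ equals $c_t$ with probability $1-o(1)$.

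Every solution that does as well as the best constant code is competitive. The lower bounds below therefore also cover minimizers within any architecture that contains that solution.

**Theorem 3 (Minimal Block Length).** *In the two-wind model, fix $\beta>1$ and let $\varepsilon\to0$ and $\Lambda\to\infty$.*

*(i) Every competitive sequence loses the context if either*

- *(a) $\limsup w/\ln\ell<2$, or*
- *(b) $\Lambda=o(\ell)$ and $\min\{w,\ln|\mathcal Z|\}=o(\ell)$.*

*(ii) Every near-optimal sequence recovers the context if either*

- *(a) $\liminf w/\ln\ell>2$ and $\Lambda/\ell\to\infty$, or*
- *(b) $w/\ell\to\infty$.*

The proof is in App. B.4 and B.5. The table summarizes the result.

| Context speed | Bayesian inference succeeds when | Stage 1 threshold |
|---|---|---|
| $\delta\ll\varepsilon^2/\ell$ | $W\gg\varepsilon^{-2}$ | $W=(2+o(1))\,\varepsilon^{-2}\ln\ell$ |
| $\varepsilon^2/\ell\ll\delta\ll\varepsilon^2$ | $W\gg\varepsilon^{-2}$ | $W\asymp\varepsilon^{-2}\ell$ |

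Informally, a test on one block errs with probability about $e^{-w/2}$. Each error forces a change of code, and its timing costs order $\ell$ nats. Balancing the two gives $w\approx2\ln\ell$ in the first row.

In the second row, even the true switches are too expensive to time. No competitive two-valued code follows the context, whatever the block length. Recovery needs a block much longer than the lifetime $1/\delta$. Our construction uses the old frames to set a clock, and lets the estimate change only when the clock ticks.

### 4.3 Restoring Short Blocks

A *recurrent* solution has an encoder $q(\cdot\mid z_{t-1},b_t)$, which replaces $q(\cdot\mid b_t)$ in $R$. Given $(x,c)$, its codes form a Markov chain with these kernels. We require that $(x,c,z)$ be stationary, and that $z_t$ be conditionally independent of $(x_{>t+1},c)$ given $x_{\le t+1}$.

**Proposition 4 (Four Frames with Recurrence).** *In the two-wind model, fix $\beta>1$ and $W=4$, and let $\varepsilon\to0$ with $\delta=o(\varepsilon^4)$. Every sequence that is near-optimal among recurrent solutions recovers the context.*

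The proof is in App. B.6.

## 5 Conclusions

The block length needed to identify a context can be far smaller than the length at which a block-wise ELBO learns it. With $\beta\le1$, copying the block is optimal. With fixed $\beta>1$, the two-wind model needs an unbounded factor more frames than Bayesian inference does, and no choice of code space or network removes that factor. For sufficiently slow contexts in this model, passing the sampled code back to the encoder reduces the block to four frames.

# Appendix

## A Discussions

**Q1: On the Scope.** *Which part of Ada-Diffuser do the results concern?*

They concern the population Stage 1 objective as stated. The implementation uses continuous frames, squared error and a prior that shares an embedding with the encoder, so its numerical KL weight is not directly our $\beta$. We make no claim about Stage 2 or the reported experiments.

**Q2: On Generated Futures.** *Could an imagined future frame evade the lower bound?*

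A frame generated from the block with fresh noise is part of the encoder's randomness, so the bounds cover it. A frame generated from the previous code makes the encoder recurrent, and the lower bounds then do not apply.

**Q3: On Boundary Cases.** *What is left open?*

Theorem 3 does not determine the limiting accuracy when $w\sim2\ln\ell$ and $\Lambda\gg\ell$, or when $w\asymp\ell$ and $\Lambda\ll\ell$. When $\Lambda\asymp\ell$, it leaves open the block lengths between those of (i)(a) and (ii)(b).

## B Theory

We write $h_2$ for the binary entropy. It is concave and satisfies $h_2(u)\le u\ln(e/u)\le2\sqrt u$. We set $\operatorname{sign}0=1$.

### B.1 Information Inequalities

**Lemma 1.** *Let $x$ be a stationary finite-valued process with entropy rate $h$. Every solution satisfies*

- *(a) $I(x;z_{1:n}\mid z_0)\le nR$;*
- *(b) $D+R\ge h$;*
- *(c) $J\le WR+I(x_{\le0};x_{\ge1})$.*

*Parts (a) and (b) also hold for recurrent solutions.*

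*Proof.* (a) The mutual information is at most the expected divergence of the law of $z_{1:n}$ given $(x,z_0)$ from any reference law that depends only on $z_0$. Take the prior chain started at $z_0$. By the chain rule, that divergence is $nR$.

(b) We have $H(x_{1:n}\mid x_0,z_{0:n})\le nD$ and
$$H(x_{1:n}\mid x_0,z_0)\ge H(x_{2:n}\mid x_{\le1},z_0)=(n-1)h .$$
By (a), these two entropies of $x_{1:n}$ differ by at most $nR$. Divide by $n$ and let $n\to\infty$.

(c) We have $J=I(x;z_W)\le I(z_0;z_W)+I(x;z_W\mid z_0)$. The code $z_0$ reads only $x_{\le1}$, and $z_W$ reads only $x_{\ge2}$. Apply data processing to the first term and (a) to the second. ∎

In a latent contextual MDP we have $h\ge H(x_t\mid x_{<t},c_t)=h_*$. Hence, for ordinary and recurrent solutions,
$$\mathcal E=(D+R-h_*)+(\beta-1)R\ge(\beta-1)R. \tag{1}$$

### B.2 Proof of Theorem 1

*Part 1.* The quantities $D$ and $R$ depend on the data only through the law of $W+1$ consecutive frames. Replace the data by the stationary Markov chain of order $W$ with that law. Its entropy rate is $h_W=H(x_{t+2}\mid b_t)$. Lemma 1(b) gives
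$$\mathcal L_\beta=\beta(D+R)+(1-\beta)D\ge\beta h_W .$$
For $z_t=b_t$, the best decoder and prior give $D=0$ and $R=H(b_t\mid b_{t-1})=h_W$.

*Part 2.* A minimizer has $D+R=h_W$. Keep the replaced data and put $V_t=(x_t,z_t)$. The codes are conditionally independent and read finite blocks, so $V$ has entropy rate $h_W+H(z_t\mid b_t)$. On the other hand,
$$D+R+H(z_t\mid b_t)=\mathbb E\big[-\ln\big(p_{\rm pr}(z_t\mid z_{t-1})\,p_{\rm dec}(x_t\mid x_{t-1},z_t)\big)\big]\ge H(V_t\mid V_{t-1}).$$
Thus $H(V_t\mid V_{t-1})$ is at most the entropy rate of $V$, and $V$ is a Markov chain. Consequently, almost surely,
$$p(x_{t+2}\mid b_t)=p(x_{t+2}\mid b_t,z_t)=p(x_{t+2}\mid z_t,x_t,x_{t+1}).$$
This identity involves only $W+1$ frames, so it also holds for the original data.

*Part 3.* With the posterior encoder, every pair $(b_t,z_t)$ has positive probability. Fixing $z_t$ in part 2 shows that $p(x_{t+2}\mid b_t)$ depends only on $(x_t,x_{t+1})$. Then every four-frame matrix has rank one, contrary to the hypothesis. ∎

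### B.3 Proof of Theorem 2

The main step is to show that local averages of a code with small $J$ and $R$ can be predicted far in advance. The factor $1/\ln G$ comes from the cost of timing.

**Lemma 2 (Predictability).** *Take any stationary finite-valued process, any non-recurrent solution and any measurable $f:\mathcal Z\to[0,1]$. Let $G\ge2$, $L=G^4$ and $N\ge L$ be integers, and put*
$$A_t=\frac1L\sum_{j=0}^{L-1}f(z_{t-j}),\qquad M_t=\mathbb E[A_t\mid x].$$
*There is a $[0,1]$-valued function $\widehat M$ of $x_{\le-N}$ such that*
$$\mathbb E|M_0-\widehat M|\le\frac{J+7NR+5}{\ln G}.$$

*Proof.* Let $\Delta=\lceil(N+1)/G\rceil$. For $u\in[0,1]$, define stationary binary sequences
$$B_i^u=\mathbf 1\{M_{i\Delta}>u\},\qquad \widetilde B_i^u=\mathbf 1\{A_{i\Delta}>u\}.$$
Write $B^u$ and $\widetilde B^u$ for the words with indices $1,\dots,3G$.

*Step 1: the word has small entropy.* The word $B^u$ is a function of $x$. The word $\widetilde B^u$ is a function of at most $3G\Delta+L\le7N$ consecutive codes. Lemma 1(a) therefore gives $I(B^u;\widetilde B^u)\le J+7NR$. With $e_u=P(B_1^u\ne\widetilde B_1^u)$, Fano's inequality yields
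$$H(B^u)\le J+7NR+3G\,h_2(e_u).$$
Since the codes are independent given $x$,
$$\int_0^1e_u\,du=\mathbb E|A_0-M_0|\le\frac1{2\sqrt L}=\frac1{2G^2}.$$
By concavity, $\int_0^1h_2(e_u)\,du\le\sqrt2/G$. Hence
$$\int_0^1H(B^u)\,du\le J+7NR+5. \tag{2}$$

*Step 2: the word is usually periodic.* Call a word of length $3G$ *periodic* if it has a period at most $G$. Any other word cannot occur at two starting positions at distance at most $G$. By stationarity, its probability is at most $1/G$. If $\alpha_u$ is the probability that $B^u$ is not periodic, it follows that
$$H(B^u)\ge\alpha_u\ln G. \tag{3}$$

*Step 3: periodic words can be extrapolated.* Suppose $a$ and $a'$ have periods $p,p'\le G$ and agree in their first $2G$ letters. By induction on $i>2G$,
$$a_i=a_{i-p}=a'_{i-p}=a'_{i-p-p'}=a_{i-p-p'}=a_{i-p'}=a'_{i-p'}=a'_i .$$
So there is a binary function $F$ with $P\big(B^u_{3G}\ne F(B^u_{1:2G})\big)\le\alpha_u$ for every $u$.

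Now $M_{3G\Delta}=\int_0^1B^u_{3G}\,du$. The variable $\int_0^1F(B^u_{1:2G})\,du$ predicts it with mean absolute error at most $\int_0^1\alpha_u\,du$. This predictor reads only $x_{\le2G\Delta+1}$, and $G\Delta-1\ge N$. Shift time by $3G\Delta$ and combine (2) with (3). ∎

*Proof of Theorem 2.* The bound on $R$ is (1). Clearly $J\le\ln|\mathcal Z|$. Past and future frames are independent given $(x_0,c_0)$, so $I(x_{\le0};x_{\ge1})\le\ln(|\mathcal X||\mathcal C|)$. Lemma 1(c) gives the other bound on $J$.

Let $\bar g=g-\mathbb Eg(c_0)$. The codes are independent of $c$ given $x$, and $P(c_{-j}\ne c_0)\le j\nu$. Therefore
$$\big|\mathbb E[M_0\bar g(c_0)]-\mathrm{Cov}(f(z_0),g(c_0))\big|\le L\nu .$$
Conditioning on $(x_{\le-N},c_{\le-N})$ gives $|\mathbb E[\widehat M\bar g(c_0)]|\le\tau(N)$. Since $|\bar g|\le1$, Lemma 2 completes the proof. ∎

### B.4 Proof of Theorem 3(i)

By (1), a competitive sequence has $R=O(\varepsilon^2)$. Take $G=\lfloor\varepsilon^{-1/4}\rfloor$, so that $L\le1/\varepsilon$ and $\ln G\sim\ell/4$. All estimates below are uniform in $f:\mathcal Z\to[0,1]$.

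*Case (b).* Theorem 2 gives $J=o(\ell)$. Choose $N=\lceil\sqrt{\Lambda\ell}\,\varepsilon^{-2}\rceil$. Then
$$NR=o(\ell),\qquad \tau(N)\le e^{-\sqrt{\ell/\Lambda}}\to0,\qquad L\nu\le\delta/\varepsilon\to0 .$$
For $g=\mathbf 1\{c=1\}$, the covariance in Theorem 2 equals
$$\tfrac29\big(\mathbb E[f(z_0)\mid c_0=1]-\mathbb E[f(z_0)\mid c_0=-1]\big).$$
It tends to zero, as required.

*Case (a).* Fix $\gamma>0$ such that $w\le(2-\gamma)\ln\ell$ eventually. Along any subsequence on which $\delta W$ is bounded below, $\Lambda=w/(\delta W)=O(\ln\ell)$ and case (b) applies. We may therefore assume $\delta W\to0$.

For $s=\pm1$, let $P_s$ be the stationary law of the frames with the context frozen at $s$. Let $R_s$ be the rate of the same encoder and prior under $P_s$. The rate is the mean of a nonnegative function of $W+1$ frames, so
$$R\ge\pi(s)(1-\delta)^WR_s .$$
Hence $R_s=O(\varepsilon^2)$.

Apply Lemmas 1(c) and 2 under $P_s$, with $N=W+L$. They give a function $\widehat M_s$ of $x_{\le-N}$ such that
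$$\mathbb E_s|M_0-\widehat M_s|=O(\ln\ell/\ell).$$
The variable $M_0$ is the same function of $x_{3-N:1}$ under both laws. Under $P_s$, the conditional law of these frames given $x_{\le-N}$ is at least $1-\varepsilon$ times their marginal law. So there are constants $m_s$ with
$$\mathbb E_s|M_0-m_s|\le\eta,\qquad \eta=O(\ln\ell/\ell). \tag{4}$$

Let $\omega=\sum\min(P_1,P_{-1})$ be the overlap of the two laws of $x_{3-N:1}$. These frames consist of a uniform first frame and $n=N-2$ increments. For an increment word with sum $S$, the smaller of its two probabilities is
$$2^{-n}(1-\varepsilon^2)^{n/2}\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^{|S|/2}.$$
By Chebyshev's inequality, at least three quarters of all words have $|S|\le2\sqrt n$. Since $n\varepsilon^2\le(2-\gamma)\ln\ell+o(1)$,
$$\omega\ge\tfrac34\exp\big(-\tfrac12n\varepsilon^2-O(n\varepsilon^4+\varepsilon\sqrt n)\big)\ge\ell^{-1+\gamma/2-o(1)} .$$

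Sum the inequality $|m_1-m_{-1}|\le|M_0-m_1|+|M_0-m_{-1}|$ against $\min(P_1,P_{-1})$. By (4),
$$|m_1-m_{-1}|\le2\eta/\omega\to0 .$$
As $\mathbb E_sM_0=\mathbb E_sf(z_0)$, we obtain $\mathbb E_1f(z_0)-\mathbb E_{-1}f(z_0)\to0$. Finally, the law of $b_0$ given $c_0=s$ is within $O(\delta W)=o(1)$ of its law under $P_s$ in total variation. ∎

### B.5 Proof of Theorem 3(ii)

We first reduce the claim to the construction of one good encoder.

**Lemma 3.** *In the two-wind model with fixed $\beta>1$, the following hold for ordinary and recurrent solutions.*

- *(a) If $\mathcal E=o(\varepsilon^2)$, the sequence recovers the context.*
- *(b) Suppose $R=o(\varepsilon^2)$, the code $z_t$ is a function of $x_{\le t-1}$ and independent coins, and $v(z_t)=c_t$ with probability $1-o(1)$ for some $v:\mathcal Z\to\{-1,1\}$. Then some decoder gives $\mathcal E=o(\varepsilon^2)$.*

*Proof.* (a) By (1), $R=o(\varepsilon^2)$. Also $D\le h_*+o(\varepsilon^2)$. Given $c$, the increment $y_j$ is independent of $(z_0,x_{1:j-1})$ for $j\ge2$. The chain rule and Lemma 1(a) give
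$$\sum_{j=2}^{n-1}I(y_j;z_j,z_{j+1},x_{j-1}\mid c)\le\sum_{j=2}^{n-1}I(y_j;z_{1:n}\mid z_0,x_{1:j-1},c)\le I(x,c;z_{1:n}\mid z_0)\le nR .$$
The last step also uses that the codes are independent of $c$ given $x$. By stationarity,
$$I(y_t;z_t,z_{t+1},x_{t-1}\mid c)\le R. \tag{5}$$

Consider the conditional law of $y_t$ given $(z_t,x_{t-1},c)$. By (5), its mean divergence from the law with mean $\varepsilon c_t$ is at most $R$. Its mean divergence from the decoder's law for $y_t$ is
$$D-H(y_t\mid z_t,x_{t-1},c)\le D-h_*+R\le o(\varepsilon^2).$$
Let $m(x_{t-1},z_t)$ be the decoder's mean for $y_t$. Two applications of Pinsker's inequality give $\mathbb E(m-\varepsilon c_t)^2=o(\varepsilon^2)$. Thus $\operatorname{sign}m(x_{t-1},z_t)=c_t$ with probability $1-o(1)$.

It remains to remove $x_{t-1}$. By (5) at time $t-1$ and Pinsker's inequality, the law of $x_{t-1}=x_{t-2}y_{t-1}$ given $(z_t,c)$ is on average within $o(1)$ of uniform. Hence $\operatorname{sign}m(1,z_t)$ has at most twice the preceding error probability, plus $o(1)$.

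(b) Let the decoder give $y_t$ the mean $\varepsilon v(z_t)$. Given $c_t$, the increment $y_t$ is independent of $z_t$. Therefore
$$D=h_*+O(\varepsilon^2)\,P(v(z_t)\ne c_t)=h_*+o(\varepsilon^2).\qquad∎$$

An encoder as in Lemma 3(b) forces every near-optimal sequence to have $\mathcal E=o(\varepsilon^2)$, and Lemma 3(a) then applies. Both encoders below are deterministic. We take the prior to be the conditional law of $z_t$ given $z_{t-1}$, so that $R=H(z_t\mid z_{t-1})$.

*Case (a): a smoothed vote.* Fix $\gamma>0$ such that $w\ge(2+\gamma)\ln\ell$ eventually. Set
$$n=\lceil(2+\gamma/3)\varepsilon^{-2}\ln\ell\rceil,\qquad k=\lceil(\gamma/3)\varepsilon^{-2}\ln\ell\rceil,\qquad S_t=\frac1k\sum_{i=1}^k\sum_{j=0}^{n-1}y_{t-i-j}.$$
Since $n+k\le W-2$ for small $\varepsilon$, the statistic $S_t$ is a function of the frames of $b_t$ before time $t$. Its weights lie in $[0,1]$ and sum to $n$. Moreover,
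$$S_1-S_0=\frac1k\sum_{i=0}^{k-1}(y_{-i}-y_{-n-i}).$$

Fix $\rho\in(0,1)$ so small that $\kappa=(1-\rho)^2(1+\gamma/6)>1$. Given that the context equals $s$ throughout the relevant interval, Hoeffding's inequality gives
$$P(sS_t\le\rho\varepsilon n)\le\exp\big(-\tfrac12(1-\rho)^2\varepsilon^2n\big)\le\ell^{-\kappa}. \tag{6}$$
The context changes in that interval with probability $O(\delta n)=o(1)$. So for every $|u|\le\rho\varepsilon n$, the code $z_t=\operatorname{sign}(S_t-u)$ equals $c_t$ with probability $1-o(1)$.

We now average $P(z_1\ne z_0)$ over $u$ uniform in this range. Given the frames, $u$ lies between $S_0$ and $S_1$ with probability at most $|S_1-S_0|/(2\rho\varepsilon n)$. Condition on the context path over $[-n-k,1]$.

- If it is not constant, then $\mathbb E|S_1-S_0|\le2\varepsilon+\sqrt{2/k}=O(\varepsilon)$. These paths have probability $O(\delta n)$, so they contribute $O(\delta)$.
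- If it is constant at $s$, a change of code requires $\min(sS_0,sS_1)\le\rho\varepsilon n$. Fix $p$ with $\kappa(1-1/p)>1$. The difference $S_1-S_0$ is centered, and by Hoeffding's inequality its $L^p$ norm is $O(k^{-1/2})=O(\varepsilon)$. By Hölder's inequality and (6), these paths contribute $O(\ell^{-\kappa(1-1/p)}/n)$.

Since $\Lambda/\ell\to\infty$, both contributions are $o(\varepsilon^2/\ell)$. Some fixed $u$ therefore has $P(z_1\ne z_0)=o(\varepsilon^2/\ell)$. For this $u$,
$$R\le h_2\big(P(z_1\ne z_0)\big)=o(\varepsilon^2).$$

*Case (b): a clock.* Let $a=\min(w/\ell,\Lambda,\ell)^{1/3}$, which tends to infinity. Set
$$n=\lceil a\varepsilon^{-2}\rceil,\qquad k=\lceil\log_2(a\ell\varepsilon^{-2})\rceil,\qquad T=\lceil a2^k\rceil .$$
Then $T+k+2n=o(W)$ and $k=O(\ell)$.

Call a time $j$ *marked* if $(y_{j-k},\dots,y_{j-1})=(-1,1,\dots,1)$. Since $k\varepsilon\to0$, this has probability $\mu=(1+o(1))2^{-k}$. Two distinct times at distance less than $k$ cannot both be marked. Any other two are both marked with probability $(1+o(1))4^{-k}$, uniformly. As $T\mu\to\infty$, Chebyshev's inequality shows that $(t-T,t]$ contains a mark with probability $1-o(1)$.

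If it contains no mark, set $z_t=*$. Otherwise let $j_t$ be its latest mark, and set
$$r_t=(t-j_t)\bmod n,\qquad v_t=\operatorname{sign}\sum_{i=1}^ny_{t-r_t-i},\qquad z_t=(r_t,v_t).$$
This code is a function of the frames of $b_t$ before time $t$.

The context is constant on $[t-2n,t]$ with probability $1-O(a/\Lambda)$. In that case, Kolmogorov's maximal inequality shows that, with probability $1-O(1/a)$, all partial sums of the centered increments in this interval are smaller than $\varepsilon n/2$ in absolute value. Every sum of $n$ consecutive increments there then has sign $c_t$. Thus $v_t=c_t$ with probability $1-o(1)$.

Suppose neither $t$ nor $t-T$ is marked. Then $z_{t-1}$ determines $z_t$, apart from one new bit when $r_{t-1}=n-1$. Times with $r_t=n-1$ are at least $n$ apart, so this event has probability at most $1/n$. Consequently,
$$R\le h_2(2\mu)+2\mu\ln(2n+1)+\frac{\ln2}{n}=O(\varepsilon^2/a)=o(\varepsilon^2).$$
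Lemma 3 completes both cases. ∎

### B.6 Proof of Proposition 4

Put $a=(\varepsilon^4/\delta)^{1/3}$, which tends to infinity, and let $n=\lceil a\varepsilon^{-2}\rceil$ and $\alpha=\varepsilon^2/a$. The code is a queue of $n$ signs. With probability $\alpha$, the encoder appends $y_{t-1}=x_{t-2}x_{t-1}$ and drops the oldest entry. Otherwise it leaves the queue unchanged. The last $n$ sampled increments define a stationary version of this code.

Let the prior make the same update with a fair sign in place of $y_{t-1}$. Joint convexity of the KL divergence gives $R\le\alpha\ln2=o(\varepsilon^2)$.

The oldest entry has expected age $O(n/\alpha)$. The context has therefore stayed constant since then with probability $1-O(\delta n/\alpha)=1-O(1/a)$. Given the sampling times and such a context path, the entries are independent with mean $\varepsilon c_t$. By Chebyshev's inequality, their majority equals $c_t$ with probability $1-O(1/a)$. Lemma 3 now applies. ∎
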